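# Product-Limit Sample Compression for Self-Certified Continual Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continual learner sees tasks one after another and keeps little of their data. The sample compression bound of Comeau et al. (2025) certifies the Continual Pick-to-Learn algorithm (CoP2L) on every task. However, evaluating it requires all past training sets, and its complexity term grows at least linearly with the number of tasks. In this paper, we remove both limitations without changing the algorithm. Treating picked points as failures and evicted points as censored observations, we obtain a certificate of Kaplan–Meier form that is computable from the replay buffer. We prove a nearly matching lower bound. When past data are available, our theorem also improves on the original bound run by run. Finally, a different sampling rule lets a buffer of constant expected size certify the average risk over arbitrarily many tasks.

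## 1 INTRODUCTION

Generalization bounds are usually evaluated by running the learned predictor on its training set. In continual learning, most of that set is gone by the time the predictor exists. Tasks arrive in sequence, and only a small replay buffer is kept to limit catastrophic forgetting (McCloskey and Cohen, 1989).

Comeau et al. (2025) introduced CoP2L, a rehearsal method whose final predictor comes with a numerical risk certificate for each task. Their main theorem has two limitations that are specific to continual learning. It uses the loss of the *final* predictor on data the learner has discarded. It also charges each task for the stopping times of all $T$ tasks, so the certificate tends to 1 as $T$ grows, even if nothing is forgotten.

We develop a compression bound for samples that are thinned at random while learning goes on. Our contributions are the following.

(1) We prove a product-limit certificate for CoP2L (Theorem 3.1). It can be evaluated from the buffer and a few counters, and its complexity term does not involve $T$. With past data, the theorem gives a certificate that is never larger than the original one, provided the compression set has at least two points (Corollary 3.2).

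(2) We show that the buffer certificate is optimal, up to the value of its logarithmic complexity term, among certificates that observe the picks, the evictions and the losses in memory (Theorem 4.1).

(3) We certify the average risk over $T$ tasks of size $n$ from a buffer of expected size at most $m$, with a margin $\tilde O(m^{-1/2}+n^{-1/2})$ for every $T$ (Theorem 4.3). This requires a change of sampling rule: the balanced buffer of CoP2L can force a margin of order $\sqrt{T/m}$.

### 1.1 Related Work

**Continual learning generalization bounds.** Friedman and Meir (2024) give PAC-Bayes bounds on forgetting without replay. Gong et al. (2026) study replay with information-theoretic tools, and Peng et al. (2026) prove recovery guarantees for dependent tasks. The closest work is that of Comeau et al. (2025), whose setting and algorithm we keep.

**Sample compression.** The bound of Comeau et al. builds on Bazinet et al. (2025) and takes a union over compression sets. For *stable*, or *preferent*, schemes such as Pick-to-Learn (Paccagnan et al., 2023), this union is known to be avoidable (Bousquet et al., 2020; Hanneke and Kontorovich, 2021). Campi and Garatti (2023) bound the zero-one risk by the fraction of compressed or misclassified points plus a small margin. Paccagnan and Tirlea (2026) prove that bound tight using order statistics. Garatti and Campi (2026) obtain a uniform margin $O(n^{-1/2})$, and Xu et al. (2026) treat distribution shift.

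These results concern a sample that remains available until certification. Our proof extends their deletion argument to samples that shrink during training. Removing the binomial coefficient for a fully stored sample is their contribution.

**Censored data.** Our bound features the estimator of Kaplan and Meier (1958) and the variance formula of Greenwood (1926). The proofs borrow inverse probability weights from Horvitz and Thompson (1952), and the products of Beta variables in our lower bound appear in Fay et al. (2013). Unlike a survival probability, the quantity we certify belongs to a predictor trained on the censored sample itself.

## 2 BACKGROUND

**Continual learning.** The datasets $S_t=(z_{t,1},\dots,z_{t,n_t})\sim\mathcal D_t^{n_t}$, $t=1,\dots,T$, are independent. We identify datapoints with their indices. Given a loss $\ell(\theta,z)\in[0,1]$, the risk on task $t$ is $\mathcal L_t(\theta)=\mathbb E_{z\sim\mathcal D_t}\ell(\theta,z)$. All maps are assumed measurable. We write
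$$\zeta(k)=\tfrac6{\pi^2}(k+1)^{-2},\qquad H_n=\sum_{j=1}^n\tfrac1j,\qquad \mathrm{kl}^{-1}(q,\epsilon)=\sup\{p:\mathrm{kl}(q,p)\le\epsilon\},$$
where $\mathrm{kl}$ is the binary relative entropy.

**Continual Pick-to-Learn.** In task $s$, the candidates are the points of $S_s$, with weight 1, and the buffer points, with weight $\omega\ge1$. Starting from $\theta_{s-1}$, CoP2L performs three steps.

1. *Picking.* Among the candidates not yet picked in this task, pick the one of largest weighted score, provided that score is at least $\gamma$. Update the parameters using the points picked in this task, and repeat.
2. *Rollback.* Let $\theta_s$ be the first iterate minimizing
$$\Psi=\mathrm{kl}^{-1}\Big(\hat L,\ \tfrac1{n_s-k}\ln\tfrac{2\sqrt{n_s-k}\binom{n_s}k}{\zeta(k)\delta}\Big),$$
where $k$ counts the points of $S_s$ picked so far and $\hat L$ is the iterate's mean loss on the rest of $S_s$. Denote its index by $K_s$. The first $K_s$ picks are *kept*, and the others are *rolled back*.
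3. *Resampling.* Draw $B_s$ uniformly among the points of $S_s$ that were not kept, and replace each earlier $B_t$ by a uniform subset of itself. Each set has $\lfloor m/s\rfloor$ points, or all available points if there are fewer.

The score can be $\ell$ or any other function of $(\theta,z)$, such as the cross-entropy. Ties are broken by index. The update rule is arbitrary, and we treat its seeds and $\theta_0$ as fixed.

**Sample compression theory.** Comeau et al. reconstruct $\theta_T$ from two disjoint index sets $\mathbf i,\mathbf j$ and a message. Together, these sets contain every point of $S_t$ that is kept in some task. For the output of CoP2L, their main result reads as follows.

**Theorem 2.1 (Comeau et al., 2025).** *With probability at least $1-\delta$, for all $t\le T$,*
$$\mathcal L_t(\theta_T)\le\mathrm{kl}^{-1}\Big(\hat L,\frac{\epsilon_0}{n_t-|\mathbf i|-|\mathbf j|}\Big),\tag{1}$$
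*where $\hat L$ is the mean loss of $\theta_T$ on $S_t$ outside $\mathbf i\cup\mathbf j$, and*
$$\epsilon_0=\ln\Big[\frac T\delta\binom{n_t}{|\mathbf i|}\binom{n_t-|\mathbf i|}{|\mathbf j|}\frac{(T-1)^{|\mathbf j|}}{\zeta(|\mathbf i|)\zeta(|\mathbf j|)}\prod_{s=1}^T\frac1{\zeta(K_s)}\Big].$$

Whatever the data, the right-hand side of (1) is at least $1-(6/\pi^2)^{T/n_t}$.

## 3 SAMPLE COMPRESSION WITH A SHRINKING MEMORY

A point of task $t$ can stop being useful for certification in two ways. If it is picked, it was selected for its value, and we count it as an error. If it is evicted, it was selected blindly, and the remaining points can stand in for it. This is the distinction between failure and censoring in survival analysis.

**Messages.** The rollback of task $t$ reads all of $S_t$, so we transmit its outcome in a message $\mu$. Each message defines a variant of CoP2L, called the $\mu$-run, which uses the same random bits. We consider three families, each with weights $P(\mu)$ summing to at most 1.

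- A *short* message is an integer $K\ge0$, with $P(\mu)=\zeta(K)$. The run stops task $t$ after at most $K$ iterations and skips its rollback.
- A *long* message does this in every task $s\ge t$, with one integer and one factor $\zeta$ per task.
- A *marked* message is a short message together with a finite set $J$ of positive integers. Number the distinct points of $S_t$ picked after task $t$ in order of first appearance. When a number in $J$ first appears, the run leaves the current loop and rolls back as usual. With $R=\max(J\cup\{0\})$, the weight is $\zeta(K)\zeta(R)\zeta(|J|)/\binom R{|J|}$.

Each family contains a *faithful* message, whose run has the same $\theta_s$ and buffers as CoP2L. For the first two, transmit the true indices $K_s$. For the third, transmit $K_t$ and, in each later task, mark the first new point of $S_t$ picked after iteration $K_s$, if there is one. Truncating a sequence after its first minimizer does not change that minimizer, so this message is faithful.

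**Pools.** We follow a shrinking pool of points of $S_t$, starting from $W_t=\{1,\dots,n_t\}$. Let $W'_s$ be $W_s$ without the points that the $\mu$-run picks in task $s$, whether kept or not. After the resampling that ends task $s<T$, we use one of three rules:
$$W_{s+1}=W_s'\cap B_t\ \ \text{(buffer pool)},\qquad W_s'\setminus B_t\ \ \text{(archive pool)},\qquad W_s'\ \ \text{(full pool)}.$$

Put $N_s=|W_s|$, $N_s'=|W_s'|$ and $W=W_T'$. For the output $\theta^\mu$ of the run, let $a_i=1-\ell(\theta^\mu,z_{t,i})$ and $\nu=\sum_{i\in W}a_i$. With $M_s=N_s'$ for $s<T$ and $M_T=\nu$, the product-limit accuracy and its Greenwood sum are
$$\hat A=\prod_{s=t}^T\frac{M_s}{N_s},\qquad \hat V=\sum_{s=t}^T\Big(\frac1{M_s}-\frac1{N_s}\Big).$$
We also need higher-order versions of $\hat A$. For integers $1\le\lambda\le|W|$, let
$$G(\lambda)=\prod_{s=t}^{T-1}\frac{\binom{N'_s}\lambda}{\binom{N_s}\lambda}\cdot\frac1{\binom{N_T}\lambda}\sum_{I\subseteq W,\,|I|=\lambda}\ \prod_{i\in I}a_i,$$
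and let $G(\lambda)=0$ for $\lambda>|W|$. Finally, define
$$\Gamma(\epsilon)=1-\max_{\lambda\ge1}\big(e^{-\epsilon}G(\lambda)\big)^{1/\lambda}.$$
When $\nu=0$, every bound in the next theorem is read as 1.

**Generalization bound.** The following result holds for all messages at once. In particular, it holds for the faithful one, for which $\theta^\mu=\theta_T$.

**Theorem 3.1.** *For each $t$, fix a message family, a pool rule, nonnegative weights $Q$ on $\{1,\dots,n_t\}$ of sum at most 1, and $\delta_t>0$, with $\sum_t\delta_t\le\delta\le1$. With probability at least $1-\delta$ over the datasets and the buffer draws, for all $t\le T$ and all $\mu$,*
$$\mathcal L_t(\theta^\mu)\le U:=\sup\Big\{p\in[0,1):\ \sum_\lambda\frac{Q(\lambda)G(\lambda)}{(1-p)^\lambda}\le\frac1{\delta_tP(\mu)}\Big\}.\tag{2}$$
*For $Q(\lambda)=1/(\lambda H_{n_t})$, set $y=\ln\frac{eH_{n_t}}{\delta_tP(\mu)}$ and $\epsilon=y+\ln(2y)$. Then*
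$$U\le\Gamma(\epsilon)\le1-\hat A\exp\Big(-\sqrt{2\hat V\epsilon}-\frac\epsilon\nu\Big)\le1-\hat A+\sqrt{\frac{2\hat A(1-\hat A)\epsilon}{N_T}}+\frac\epsilon{N_T}.\tag{3}$$

The proof is in Appendix B and rests on a moment inequality established in Appendix A. With the faithful short message and $\delta_t=\delta\zeta(t-1)$, we have
$$y\le2+\ln\frac{H_{n_t}\,t^2(K_t+1)^2}\delta.$$
This contains no binomial coefficient, no eviction times and nothing about later tasks.

With the **buffer pool**, the exponential bound in (3) requires one flag per stored point and a few running numbers per task. A pick costs a fraction $1/N_s$ of the remaining accuracy, according to the pool size *when it is made*. The compression set may therefore be far larger than the final buffer. Picking the same point again costs nothing. The marked message charges at most one rolled-back point per task, at the price of a smaller $P(\mu)$.

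With the **archive pool**, replay is not charged at all. If task $t$ keeps $k$ of its own points and $\theta_T$ has mean loss $\hat L_W$ on the archive, then
$$1-\hat A=\frac k{n_t}+\Big(1-\frac k{n_t}\Big)\hat L_W,\qquad N_T\ge n_t-k-\lfloor m/t\rfloor$$
for every $T$. The preferent bounds of Section 1.1, applied to $S_t$, would also count every replayed point in their leading term.

The **full pool** gives a direct comparison with Theorem 2.1.

**Corollary 3.2.** *Take the full pool, the faithful long message, $Q(\lambda)=\zeta(n_t-\lambda)$ and $\delta_t=2\delta/(3T)$. On every run with $2\le|\mathbf i|+|\mathbf j|<n_t$, the certificate $U$ is at most the right-hand side of (1).*

A third of $\delta$ is left for the other two pools. The minimum of the three certificates is then valid at level $1-\delta$, and it is no larger than (1) on all such runs.

## 4 ANALYSIS

### 4.1 Study of the bound's tightness

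We begin with a calculation on hypothetical counts. Let $n_1=10^4$, $T=20$, $m=2000$, $\delta=0.05$ and $K_s=400$ for all $s$. Suppose that later tasks keep 300 further points of task 1, and that the empirical losses are $0.05$. With $\mathbf j=\emptyset$, bound (1) is about $0.38$. The archive certificate with $\delta_1=\delta/T$ is about $0.11$.

The buffer certificate becomes weak when few unpicked points remain in memory. We now show that this is unavoidable. The *record* of a run consists of the indices of all picks, the indices in all successive buffers, and the losses of $\theta_T$ on the points in memory during task $T$.

**Theorem 4.1.** *Fix $T\ge2$, a task size $n\ge2$, a buffer size $m$, and integers $r_1,\dots,r_T\ge0$ with $r_1<n$. There is an instance of CoP2L, with zero-one loss on task 1 and no rolled-back picks, in which task $s$ picks $\min(r_s,N_s)$ points from the buffer pool of task 1 and the following holds.*

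*Let $U'$ be any function of the record such that $\Pr(\mathcal L_1(\theta_T)\le U')\ge1-\delta$. Let $\alpha\in[10\delta,1)$ and $\phi=\ln(\alpha/\delta)$. With probability at least $1-\alpha$,*
$$U'\ge\Gamma(\epsilon^-)\quad\text{whenever }\nu\ge1\text{ and }\ \epsilon^-:=\Big(1-\frac3{\sqrt\nu}\Big)\phi-1-\ln\phi>0.$$

The upper and lower bounds use the same function $\Gamma$, for every schedule of picks. For small $\delta$ and large $\nu$, both complexity terms have leading part $\ln(1/\delta)$. Moreover, $\Gamma(\epsilon^-)\ge1-\hat A$ by (5) below, so the product-limit term itself cannot be lowered.

One might hope to ignore rolled-back picks, since the returned predictor is not trained on them. This would be unsound, because the stopping indices leak information about the buffer.

**Proposition 4.2.** *For all $b\ge1$ and $T\ge2$, there is an instance in which no point of task 1 is ever kept, $\theta_T$ has zero loss on the $b$ points of task 1 stored during task $T$, and*
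$$\mathbb E\,\mathcal L_1(\theta_T)\ge1-\frac{bH_{T-1}}{T-1}.$$

Both results are proved in Appendix C.

### 4.2 Study of the average risk

Once $T$ exceeds $m$, a buffer cannot represent every task. The average risk can nevertheless be certified.

Let $n_t=n$ for all $t$, and give each point an independent uniform key in $[0,1]$. After task $s$, the *keyed buffer* holds the points of $S_1,\dots,S_s$ that were not kept in their own task and whose key is at most $\rho_s=\min(1,m/(ns))$. Its expected size is at most $m$. Call a point *spent* if it was kept in its own task or picked in a later one.

**Theorem 4.3.** *Run CoP2L with the keyed buffer, with $m\le nT$. Let $Z$ be the sum of $1-\ell(\theta_T,z)$ over the unspent points of the final buffer. With probability at least $1-\delta$,*
$$\frac1T\sum_{t=1}^T\mathcal L_t(\theta_T)\le1-\frac Zm+\sqrt{\frac{2\ln(2/\delta)}m}+\frac{\ln(2/\delta)}{3m}+\sqrt{\frac{\bar\epsilon}{2n}}+\frac{\bar\epsilon}n,$$
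*where $\bar\epsilon=\bar y+\ln(2\bar y)$, $\bar y=\ln\frac{eH_n(1+2/\delta)}{\zeta(\bar K)}$ and $\bar K=\frac1T\sum_tK_t$.*

The margin does not grow with $T$, even logarithmically. The balanced buffer admits no such guarantee.

**Proposition 4.4.** *With the original buffer and $m=b(T-1)$, there is an instance with the following property. In expectation, the average risk of $\theta_T$ on tasks $1,\dots,T-1$ exceeds the fraction of spent or misclassified points in the buffer used during task $T$ by at least $\frac17\sqrt{(T-1)/m}$.*

Both results are proved in Appendix D.

## 5 CONCLUSION

We showed that CoP2L can be certified from the data it actually stores, with a complexity term that does not grow with later tasks. The certificate has product-limit form and nearly matches a lower bound.

Two restrictions remain. Our upper bounds use the fact that resampling ignores the values of the points, so they do not cover coreset buffers, which Comeau et al. allow in a footnote. Our lower bound concerns functions of the record, so a certifier that inspects the inputs or the model itself might do better.

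## References

- M. Bazinet, V. Zantedeschi, P. Germain. Sample compression unleashed: new generalization bounds for real valued losses. AISTATS, 2025.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. COLT, 2020.
- M. C. Campi, S. Garatti. Compression, generalization and learning. *JMLR*, 2023.
- J. Comeau, M. Bazinet, P. Germain, C. Subakan. Sample compression for self-certified continual learning. arXiv:2503.10503, 2025.
- M. P. Fay, E. H. Brittain, M. A. Proschan. Pointwise confidence intervals for a survival distribution with small samples or heavy censoring. *Biostatistics*, 2013.
- L. Friedman, R. Meir. Data-dependent and oracle bounds on forgetting in continual learning. Preprint, 2024.
- S. Garatti, M. C. Campi. Learning by compression: risk estimates attain the law-of-large-numbers rate. arXiv:2610.13442, 2026.
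- T. Gong, Z. Zhang, W. Wen, Y.-J. Liu. Understanding replay generalization in continual learning: a layer-wise information-theoretic analysis. arXiv:2608.11690, 2026.
- M. Greenwood. The natural duration of cancer. *Reports on Public Health and Medical Subjects*, 1926.
- S. Hanneke, A. Kontorovich. Stable sample compression schemes: new applications and an optimal SVM margin bound. ALT, 2021.
- D. G. Horvitz, D. J. Thompson. A generalization of sampling without replacement from a finite universe. *JASA*, 1952.
- E. L. Kaplan, P. Meier. Nonparametric estimation from incomplete observations. *JASA*, 1958.
- M. McCloskey, N. J. Cohen. Catastrophic interference in connectionist networks. *Psychology of Learning and Motivation*, 1989.
- D. Paccagnan, M. C. Campi, S. Garatti. The Pick-to-Learn algorithm. NeurIPS, 2023.
- D. Paccagnan, M. Tirlea. Preferent compression bounds are tight. arXiv:2609.36030, 2026.
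- L. Peng, U. K. R. Tadipatri, Z. Xu, E. Eaton, R. Vidal. Recovery guarantees for continual learning of dependent tasks. arXiv:2604.17578, 2026.
- I. Waudby-Smith, A. Ramdas. Estimating means of bounded random variables by betting. *JRSS B*, 2024.
- H. Xu, N. Lanzetti, D. Paccagnan. Tight out-of-distribution assessment and certification of learning-based methods. arXiv:2612.50624, 2026.

## A Moment inequality for censored compression

We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$, and we write $n=n_t$.

**Theorem A.1.** *For any fixed $t$, $\mu$, $\lambda\le n$ and pool rule,*
$$\mathbb E\,\frac{G(\lambda)}{(1-\mathcal L_t(\theta^\mu))^\lambda}\le1.$$

*Proof.* For $I\subseteq\{1,\dots,n\}$ of size $\lambda$, define
$$Y_I=\prod_{s=t}^{T-1}\mathbf 1\{I\subseteq W_{s+1}\}\binom{N_s'}\lambda\Big/\binom{N_{s+1}}\lambda.$$
Regrouping the binomial coefficients gives
$$G(\lambda)=\binom n\lambda^{-1}\sum_{|I|=\lambda}\mathbf 1\{I\subseteq W\}\,Y_I\prod_{i\in I}a_i.\tag{4}$$

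Fix $I$. The *masked run* is the $\mu$-run in which the points of $I$ are never candidates. Their indices still take part in pools and buffers, and the random bits are the same. We mark its quantities with a tilde. It has three properties.

*(a) It coincides with the $\mu$-run when $I\subseteq W$.* On this event, the $\mu$-run never picks a point of $I$. Removing these points from the candidates changes no pick and no decision to leave a loop. The claim follows by induction over the iterations.

*(b) It never reads $(z_{t,i})_{i\in I}$.* These points are never scored or used in an update. The rollback of task $t$ is skipped, and the rollback of any other task $s$ uses only $S_s$ and the iterates. Resampling uses only indices. Hence $(\tilde\theta,\tilde Y_I)$ is independent of these $\lambda$ i.i.d. points, and
$$\mathbb E\Big[\prod_{i\in I}\tilde a_i\ \Big|\ \tilde\theta,\tilde Y_I\Big]=(1-\mathcal L_t(\tilde\theta))^\lambda.$$

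*(c) $\mathbb E\tilde Y_I\le1$.* Condition on the datasets and on the draws made before the resampling of task $s$. This fixes $\tilde W'_s$. Given its size, $\tilde W_{s+1}$ is then a uniform subset of $\tilde W_s'$. For the buffer pool, this holds because the new $B_t$ is a uniform subset of a set containing $\tilde W'_s$. For the archive pool at $s=t$, it holds by complementation. In the other cases, $\tilde W_{s+1}=\tilde W'_s$.

Given $\tilde N_{s+1}$, the event $I\subseteq\tilde W_{s+1}$ therefore has probability $\binom{\tilde N_{s+1}}\lambda/\binom{\tilde N_s'}\lambda$ if $I\subseteq\tilde W_s'$, and zero otherwise. Each factor of $\tilde Y_I$ thus has conditional mean at most 1, which proves (c).

Applying (a), (b) and (c) in turn,
$$\mathbb E\,\frac{\mathbf 1\{I\subseteq W\}Y_I\prod_{i\in I}a_i}{(1-\mathcal L_t(\theta^\mu))^\lambda}\le\mathbb E\,\frac{\tilde Y_I\prod_{i\in I}\tilde a_i}{(1-\mathcal L_t(\tilde\theta))^\lambda}\le\mathbb E\tilde Y_I\le1.$$
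Averaging over $I$ in (4) completes the proof. ∎

For the full pool, $Y_I\le 1$ and (c) is immediate. In that case, the theorem also holds for the keyed buffer, with the keys as random bits.

## B Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* **Step 1: validity.** By Theorem A.1, the variable
$$\mathcal E_t=\sum_\mu P(\mu)\sum_\lambda\frac{Q(\lambda)G(\lambda)}{(1-\mathcal L_t(\theta^\mu))^\lambda}$$
has mean at most 1, where $G$ is computed from the $\mu$-run. By Markov's inequality and a union bound, $\mathcal E_t\le1/\delta_t$ for all $t$ with probability at least $1-\delta$. Retaining a single $\mu$ gives (2). If the risk equals 1, finiteness forces $Q(\lambda)G(\lambda)=0$ for all $\lambda$, so $U=1$.

The remaining steps are deterministic, and we assume $\nu>0$.

**Step 2: $U\le\Gamma(\epsilon)$.** We first observe that
$$G(\lambda)^{1/\lambda}\ \text{is nonincreasing in }\lambda,\qquad G(1)=\hat A.\tag{5}$$
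Indeed, $G(\lambda)$ is the product of the terms $\prod_{j=0}^{\lambda-1}\frac{N_s'-j}{N_s-j}$, for $t\le s\le T$, and of the $\lambda$-th elementary symmetric mean of $(a_i)_{i\in W}$. The former have nonincreasing factors, and the latter obeys Maclaurin's inequality.

Let $p$ be feasible in (2), and suppose $G(\lambda)(1-p)^{-\lambda}=e^x$ with $x\ge1$. The interval $(\lambda-\lambda/x,\lambda]$ contains at least $\lambda/x$ positive integers $\lambda'$. Each satisfies $Q(\lambda')\ge1/(\lambda H_n)$ and, by (5), $G(\lambda')(1-p)^{-\lambda'}\ge e^{x-1}$. Feasibility gives
$$\frac{e^{x-1}}{xH_n}\le\frac1{\delta_tP(\mu)},$$
that is, $x-\ln x\le y$. Since $\ln x\le x/2$, we get $x\le2y$ and then $x\le\epsilon$. As $\epsilon\ge1$, the case $x<1$ also gives $x\le\epsilon$. Hence $G(\lambda)(1-p)^{-\lambda}\le e^\epsilon$ for every $\lambda$, which means $p\le\Gamma(\epsilon)$.

**Step 3: the exponential form.** Let $\sigma_j$ be the $j$-th elementary symmetric polynomial of $(a_i)_{i\in W}$. Since $0\le a_i\le1$,
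$$(j+1)\sigma_{j+1}=\sum_{|I|=j}\ \prod_{i\in I}a_i\sum_{i\in W\setminus I}a_i\ge(\nu-j)\sigma_j.$$
Take $x\in(0,\nu)$ and $\lambda=\lceil x\rceil\le|W|$. The last inequality yields
$$G(\lambda)\ge\prod_{j=0}^{\lambda-1}\prod_{s=t}^T\frac{M_s-j}{N_s-j}.$$
Here $j<x$ and $M_s\ge\nu$, so
$$\ln\frac{M_s(N_s-j)}{N_s(M_s-j)}\le\frac{j(N_s-M_s)}{N_s(M_s-j)}\le\frac j{1-x/\nu}\Big(\frac1{M_s}-\frac1{N_s}\Big).$$
Summing over $s$ and $j$, and using $\sum_{j<\lambda}j\le\lambda x/2$, we obtain
$$\frac{\epsilon-\ln G(\lambda)}\lambda\le-\ln\hat A+\frac\epsilon x+\frac{\hat Vx}{2(1-x/\nu)}=-\ln\hat A+\frac\epsilon\nu+\epsilon w+\frac{\hat V}{2w},$$
where $w=1/x-1/\nu$. Taking the infimum over $w>0$ gives the second inequality of (3).

**Step 4: the additive form.** We have $\hat A/\nu\le1/N_T$ and
$$\hat V=\sum_s\frac1{N_s}\Big(\frac{N_s}{M_s}-1\Big)\le\frac1{N_T}\Big(\prod_s\frac{N_s}{M_s}-1\Big)=\frac{1-\hat A}{\hat AN_T}.$$
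The last inequality of (3) follows from $e^{-u}\ge1-u$. ∎

*Proof of Corollary 3.2.* Put $k=|\mathbf i|+|\mathbf j|$ and $N=n-k$. Under the faithful long message, only kept points are picked from task $t$ onward. So $W$ contains the $N$ points outside $\mathbf i\cup\mathbf j$. Let $\bar\sigma_\lambda$ be the elementary symmetric mean of their values $a_i$. The product defining $G$ telescopes, and for $1\le\lambda\le N$,
$$G(\lambda)\ge\bar\sigma_\lambda\binom N\lambda\Big/\binom n\lambda=\bar\sigma_\lambda\binom{n-\lambda}k\Big/\binom nk.$$
For $h\ge k\ge2$, the sequence $\zeta(h)\binom hk$ is nondecreasing, since successive terms have ratio at least $\frac{(h+1)^3}{(h-1)(h+2)^2}\ge1$. Therefore $Q(\lambda)G(\lambda)\ge\bar\sigma_\lambda\zeta(k)/\binom nk$.

Any feasible $p>\hat L$ thus satisfies
$$\frac{\bar\sigma_\lambda}{(1-p)^\lambda}\le\frac{3T\binom nk}{2\delta\,\zeta(k)\prod_{s\ge t}\zeta(K_s)}\le e^{\epsilon_0}.$$
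The second inequality uses $\zeta(|\mathbf i|)\zeta(|\mathbf j|)\le\frac6{\pi^2}\zeta(k)\le\frac23\zeta(k)$ and $\binom nk\le\binom n{|\mathbf i|}\binom{n-|\mathbf i|}{|\mathbf j|}$. The display also holds for $\lambda=0$, with $\bar\sigma_0=1$.

Average it over $\lambda\sim\mathrm{Bin}(N,\beta)$, with $\beta=1-\hat L/p$. This produces the usual betting product (see Waudby-Smith and Ramdas, 2024):
$$e^{\epsilon_0}\ge\prod_i\Big(1-\beta+\frac{\beta a_i}{1-p}\Big)=\prod_i\Big((1-a_i)\frac{\hat L}p+a_i\frac{1-\hat L}{1-p}\Big)\ge e^{N\mathrm{kl}(\hat L,p)}.$$
The last step is the weighted AM–GM inequality. Hence $p\le\mathrm{kl}^{-1}(\hat L,\epsilon_0/N)$. ∎

## C Proofs of Theorem 4.1 and Proposition 4.2

All our constructions share the following form. A point of task $s$ is $(s,z)$, with $z$ uniform on $[0,1]$. A parameter $\theta$ is a finite set of points, $\theta_0=\emptyset$, and an update adds the picked points to $\theta$. We take $\gamma=1$. Let $c_s$ be the number of points of task $s$ in $\theta$, and let $s(\theta)$ be the latest task represented in $\theta$, with $s(\emptyset)=1$. Unspecified scores are zero.

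*Proof of Theorem 4.1.* **The instance.** Let $\vartheta$ be the smallest value of a task-1 point in $\theta$, or 1 if there is none. Call $\theta$ *incomplete* if $c_1<r_1+\dots+r_{s(\theta)}$.

- The point $(1,z)$ has score $1+z$ if $\theta$ is incomplete and $z<\vartheta$.
- For $s\ge2$, the point $(s,z)$ has score $3\omega$ and loss 1 if $s>s(\theta)$. Otherwise, its loss is $1/(1+|\theta|)$.
- If $s(\theta)<T$, the loss of $(1,z)$ is 1 when $\theta$ is incomplete and 0 otherwise. If $s(\theta)=T$, it is $\mathbf 1\{z\ge\xi\vartheta\}$, where $(T,\xi)$ is the point of task $T$ in $\theta$.

Task 1 picks its $r_1$ largest points, and only its last iterate has $\Psi<1$. Each later task picks its own first point, followed by the $\min(r_s,N_s)$ largest points of the pool. Along these iterations $\Psi$ strictly decreases, so nothing is rolled back. At the end, $1-\mathcal L_1(\theta_T)=\xi\vartheta$.

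**Law of the risk.** By induction along the run, given the index history and the picked values, the pool points are i.i.d. uniform on $[0,\vartheta]$. A pick from a pool of size $j$ multiplies $\vartheta$ by an independent $\mathrm{Beta}(j,1)$ variable. The picked index is uniform and independent of that variable, and resampling ignores values. These factors thus remain independent, with the same laws, given the whole index history.

The variable $\xi$ is uniform and independent of them. Given $\xi$, these factors and the index history, the final $a_i$, $i\in W$, are i.i.d. Bernoulli$(\xi)$. All other losses in the record are determined by the index history. Given the record, $\xi$ is therefore independent of $\vartheta$ and has law $\mathrm{Beta}(\nu+1,|W|-\nu+1)$. This is the law of a product of independent $\mathrm{Beta}(j,1)$ variables, $j=\nu+1,\dots,|W|+1$.

Now condition on the record. Then $X=-\ln(1-\mathcal L_1(\theta_T))$ is a sum of independent exponential variables. Their rates are the integers in the disjoint intervals $(N'_s,N_s]$ and $(\nu,|W|]$, together with one extra rate $|W|+1$. For integers $1\le\lambda\le\nu$, the identity $\prod_{j=N'+1}^N(1-\lambda/j)=\binom{N'}\lambda/\binom N\lambda$ gives
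$$\mathbb Ee^{\lambda X}\ge1/G(\lambda).\tag{6}$$
For larger integers, both sides are infinite. If $\nu\ge1$, the variance $v$ of $X$ satisfies
$$v\le\frac1\nu+\frac1{(\nu+1)^2}\le\frac5{4\nu}.$$

**Reversing the Chernoff bound.** A sum of independent exponential variables has a log-concave density. Hence $\Phi(u)=-\ln\Pr(X>u)$ is convex. Let $x$ solve $\Phi(x)=\phi$, and put $h=\Phi'(x)$. Suppose that $\nu\ge1$ and $\epsilon^->0$.

Cantelli's inequality gives $\Phi(\mathbb EX-\sqrt v)\le\ln2$ and $\Phi(\mathbb EX+3\sqrt v)\ge\ln10$. At the point where $\Phi=\ln10$, its slope is thus at least $\ln5/(4\sqrt v)\ge\sqrt\nu/3$. Since $\phi\ge\ln10$, convexity gives $h\ge\sqrt\nu/3$.

Convexity also gives $\Pr(X>u)\le\min(1,e^{-\phi-h(u-x)})$. So $X$ is stochastically dominated by $x-\phi/h$ plus an exponential variable of rate $h$. By (6), for integers $1\le\lambda<h$,
$$-\ln G(\lambda)\le\lambda x-\lambda\phi/h-\ln(1-\lambda/h).$$
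Choose $\lambda=\lfloor h(1-1/\phi)\rfloor$. Then
$$\lambda\phi/h\ge\phi-1-\phi/h\ge\epsilon^-+\ln\phi>0,$$
so $\lambda\ge1$. Also $-\ln(1-\lambda/h)\le\ln\phi$. It follows that $-\ln G(\lambda)\le\lambda x-\epsilon^-$, and so $\Gamma(\epsilon^-)\le1-e^{-x}$.

**Conclusion.** On any record for which $U'<1-e^{-x}$, the certificate fails with conditional probability at least $e^{-\phi}=\delta/\alpha$. Such records therefore have total probability at most $\alpha$. ∎

*Proof of Proposition 4.2.* Let $m=b(T-1)$, and let the task size $n\ge m$ be large. Partition $[0,1]$ into equal intervals $\Delta_2,\dots,\Delta_T$. If $c_1>0$, all scores are 0 and all losses are 1. If $c_1=0$, we define them as follows.

- For $s\ge2$, the point $(s,z)$ has loss $(1-c_s/2)_+$. Its score is $3\omega$ if $s>s(\theta)$, and 1 if $s=s(\theta)$ and $c_s=1$.
- The point $(1,z)$ has score 2 if $s(\theta)\ge2$, $c_{s(\theta)}=1$ and $z\in\Delta_{s(\theta)}$. Its loss is the indicator that $z\in\Delta_s$ for some $s$ with $c_s=2$.

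Task 1 picks nothing. Task $s\ge2$ first picks one of its own points, which gives $\Psi\in[1/2,1)$. If $B_1$ meets $\Delta_s$, the second and last pick comes from $B_1$. It gives $\Psi=1$ and is rolled back. Otherwise, the second and last pick comes from $S_s$. It gives $\Psi<1/2$ for large $n$ and is kept.

Thus $\theta_T$ is correct on $\Delta_s$ exactly when $B_1$ met $\Delta_s$ during task $s$. Since the buffers are nested, it is correct on the last $b$ stored points. During task $s$, the set $B_1$ has at most $m/(s-1)$ uniform points, so it meets $\Delta_s$ with probability at most $b/(s-1)$. The expected accuracy is therefore at most $bH_{T-1}/(T-1)$. ∎

## D Proofs of Theorem 4.3 and Proposition 4.4

*Proof of Theorem 4.3.* For each task, take the full pool, short messages and $Q(\lambda)=1/(\lambda H_n)$. Under the faithful message, the final pool is the set of unspent points of $S_t$. Write $\nu_t$ for its value of $\nu$, and put $\bar A=\frac1{nT}\sum_t\nu_t$.

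**From $\bar A$ to the risk.** With probability at least $1-\delta/2$, the variables of Appendix B satisfy $\frac1T\sum_t\mathcal E_t\le2/\delta$. Inequality (2) holds by construction if $\delta_t$ is replaced by $1/(1+\mathcal E_t)$. Steps 2 and 3 are deterministic, so they apply with
$$y_t=\ln\frac{eH_n(1+\mathcal E_t)}{\zeta(K_t)},\qquad\epsilon_t=y_t+\ln(2y_t).$$
For the full pool, $\hat A=\nu_t/n$ and $\hat V=1/\nu_t-1/n$, so $\hat A^2\hat V\le1/(4n)$. Hence
$$\mathcal L_t(\theta_T)\le1-\frac{\nu_t}n+\sqrt{\frac{\epsilon_t}{2n}}+\frac{\epsilon_t}n,$$
which also holds trivially when $\nu_t=0$.

Jensen's inequality gives $\frac1T\sum_ty_t\le\bar y$. The margin above is concave and increasing in $y_t$, so
$$\frac1T\sum_t\mathcal L_t(\theta_T)\le1-\bar A+\sqrt{\frac{\bar\epsilon}{2n}}+\frac{\bar\epsilon}n.\tag{7}$$

**From the buffer to $\bar A$.** Condition on all datasets. Let $\tau$ be an attainable list of picks for all tasks, including rolled-back picks. It determines every iterate, the spent points and $\bar A$.

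Call a point *old* in task $s$ if it belongs to an earlier task and was not kept there. By induction over the iterations, the keys produce $\tau$ if and only if, for every $s\ge2$:

- each old point picked in task $s$ has key at most $\rho_{s-1}$;
- each other old point that would have displaced a pick of task $s$, or prevented its loop from ending, has key greater than $\rho_{s-1}$.

Each condition concerns a single key, so the keys are independent given $\tau$. The key of an unspent point is subject only to lower bounds. Its conditional probability of being at most $\rho_T$ is therefore at most $\rho_T=m/(nT)$.

Thus, conditionally, $Z$ is a sum of independent $[0,1]$-valued variables with total mean at most $m\bar A\le m$. For such a sum, Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) gives
$$\Pr\big(Z>m\bar A+\sqrt{2mu}+u/3\big)\le e^{-u}.$$
Take $u=\ln(2/\delta)$ and combine with (7). ∎

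*Proof of Proposition 4.4.* Use the common form of Appendix C with $n\ge\max(b,2)$. Task $T$ has the same scores and losses as in the proof of Theorem 4.1, so none of its picks is rolled back.

For $t<T$, the point $(t,z)$ has loss 1 if $z>1/2$ or $c_t\ge b/2$, and loss 0 otherwise. Its score equals its loss when $s(\theta)=T$, and is zero before that.

Nothing is picked before task $T$. Let $X_t\sim\mathrm{Bin}(b,1/2)$ count the points of $B_t$ above $1/2$ at that time. There are two cases.

- If $X_t\ge b/2$, all of $B_t$ is picked. The risk and the spent fraction both equal 1.
- If $X_t<b/2$, exactly these $X_t$ points are picked. The risk is $1/2$, and the spent or misclassified fraction is $X_t/b$.

The excess is therefore $(1/2-X_t/b)_+$. Its mean is $\mathbb E|\Sigma|/(4b)$, where $\Sigma$ is a sum of $b$ independent uniform signs. By Hölder's inequality,
$$\mathbb E|\Sigma|\ge\frac{(\mathbb E\Sigma^2)^{3/2}}{(\mathbb E\Sigma^4)^{1/2}}\ge\sqrt{b/3}.$$
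The expected excess is thus at least $1/(7\sqrt b)$ for every $t<T$. Averaging over $t$ and substituting $b=m/(T-1)$ gives the claim. ∎
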